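# A Short Proof of Sure Screening for Conditional Quantile Correlation Learning in Ultrahigh Dimensional Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the sure screening property in Theorem 2.1 of Xia, Li and Fu (2019), hereafter XLF. The proof needs two lemmas, and its only probability inequalities are those of Hoeffding and Markov.

The theorem needs one correction: for covariates that are only sub-exponential, its probability bound is false for some tuning sequences. We prove the bound for all admissible tuning sequences under sub-Gaussian tails. Under sub-exponential tails we prove it in an explicit range, and an example shows that this is the entire range in which the theorem is true for splines of order at least two.

The notation and conditions are reconstructed from their use in the supplement of XLF, and the target bound is its display (S0.24). The main article was not available for comparison of wording. Censored responses are not treated here.

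## S1 Setting and Results

We observe $n$ independent copies of $(Y,X_1,\dots,X_p,T)$. Let $F$ be the distribution function of $Y$, let $Q$ be its $\tau$th quantile, and put $\xi=I(Y>Q)$. Define

$$\mathbf m_j(t)=\mathbb E\{(\xi X_j,\ \xi,\ X_j^2,\ X_j)\mid T=t\},\qquad g(\mathbf z)=\frac{(z_1-z_2z_4)^2}{z_2(1-z_2)(z_3-z_4^2)}.$$

The squared conditional quantile correlation is $\rho_j^2(t)=g(\mathbf m_j(t))\in[0,1]$, and the screening utility is $u_j=\mathbb E\rho_j^2(T)$.

Let $F_n$ be the empirical distribution function, and let $\widehat Q$ satisfy $F_n(\widehat Q-)\le\tau\le F_n(\widehat Q)$. Put $\widehat\xi_i=I(Y_i>\widehat Q)$. Let $\mathbf B=(B_1,\dots,B_L)'$ be the normalized B-spline basis of fixed order $q$ on $[0,1]$, where $L=L_n\le n$, the interior knots are simple, and the knot spacings are of order $1/L$. Let $\widehat{\mathbf m}_j$ be the least squares fit of $(\widehat\xi_iX_{ij},\widehat\xi_i,X_{ij}^2,X_{ij})$ on $\mathbf B(T_i)$. For fixed $C_0>0$ and $\kappa\ge0$, the procedure of XLF is

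$$\widehat u_j=\frac1n\sum_{i=1}^n g(\widehat{\mathbf m}_j(T_i)),\qquad \widehat{\mathcal M}=\{j:\widehat u_j>\nu_n\},\qquad \nu_n=C_0Ln^{-2\kappa}.$$

If the design is singular or a fitted variance is not positive, $\widehat u_j$ is undefined. All our upper bounds count this event as a failure.

Write $\mathcal M_*$ for the active set and $s_n=|\mathcal M_*|$. The constants in the following conditions are positive and do not depend on $n$ or $j$.

- (C1) $T$ has a density on $[0,1]$ lying between $M_1$ and $M_2$.
- (C2) For some $\alpha\in[1,2]$, $P(|X_j|>x\mid T)\le K_1\exp(-x^\alpha/K_2)$ for all $x>0$.
- (C3) The coordinates of the $\mathbf m_j$ lie in a fixed Hölder ball of smoothness $d\le q$.
- (C4) The range of $F$ contains a neighbourhood of $\tau$.
- (C5) $\mathrm{Var}(\xi\mid T)\ge K_3$ and $\mathrm{Var}(X_j\mid T)\ge K_4$.
- (C6) $\min_{j\in\mathcal M_*}u_j\ge2\nu_n$.
- (C7) $L^d\nu_n\to\infty$.

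XLF take $\alpha=1$. Our (C4) holds whenever $Y$ has a positive density near $Q$, and it replaces their bounds on conditional densities. Our (C7) is weaker than their requirements $L^{d-1/2}\nu_n\to\infty$ and $L^{-3/2}n^\iota\nu_n\to\infty$, where $\iota<1/2$.

**Theorem 1.** *Assume (C1)-(C5). Let $\epsilon=\epsilon_n\in(0,1]$ satisfy $L^d\epsilon\to\infty$. There are constants $c,C>0$ such that, for all large $n$,*

$$\max_{j\le p}P(|\widehat u_j-u_j|\ge\epsilon)\le Cn\exp(-cn\epsilon^2/L^3)+\exp\big[-c\{n\min(\epsilon,1/L)\}^{\alpha/2}\big].$$

The corresponding exponent in XLF is $n\epsilon^2/L^4$. To state their theorem, write

$$R_n=n\big\{L^2\exp(-c_1L^{-3}n)+L\exp(-c_2L^{-2}n^{1-4\kappa})\big\},$$

$$A_n=\min(n/L^3,\ n\nu_n^2/L^4),\qquad D_n=n\min(\nu_n,1/L).$$

Up to constants, $A_n$ is the smaller exponent in $R_n$.

**Theorem 2.** *(Sure screening) Assume (C1)-(C5), (C7) and*

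$$A_n=O(D_n^{\alpha/2}).\tag{S1.1}$$

*Then, for some $c_1,c_2>0$:*

*(i) $P(\max_{j\le p}|\widehat u_j-u_j|\ge\nu_n)=O(pR_n)$;*

*(ii) if (C6) also holds, $P(\mathcal M_*\subset\widehat{\mathcal M})\ge1-O(s_nR_n)$.*

*Without (S1.1), both statements hold with $R_n+\exp(-cD_n^{\alpha/2})$ in place of $R_n$.*

Statements (i) and (ii) are the conclusions of Theorem 2.1 of XLF. Since $A_n\le D_n$, condition (S1.1) is automatic when $\alpha=2$. When $\alpha=1$, it holds if $L\gtrsim n^{1/5}$, and also if $L\gtrsim n^{1/7}$ and $\nu_n$ is bounded. The next example shows that it cannot be weakened.

**Example 1.** Take $\tau=1/2$, $p=1$ and the median regression model

$$Y=X+(SX+e).$$

Here $X$ has density $\frac12\exp(-|x|)$, $S$ is uniform on $\{-1,1\}$, $e\sim N(0,1)$, $T$ is uniform on $[0,1]$, and the four variables are independent. Then $Q=0$ and

$$\mathbf m_1(t)\equiv\mathbf m_*=(\beta,\tfrac12,2,0),\qquad \beta=\tfrac12\mathbb E\{X\Phi(2X)\}>0,\qquad u_1=2\beta^2,$$

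where $\Phi$ and $\phi$ denote the standard normal distribution function and density. Conditions (C1)-(C5) hold with $\alpha=1$. Moreover, the density of $Y$ given $(X,T)$ is $\{\phi(y)+\phi(y-2X)\}/2$. It is uniformly bounded, has a uniformly bounded derivative, and is bounded away from zero near $Q$.

**Theorem 3.** *In Example 1, let $q\ge2$ and $L\to\infty$. Along any subsequence on which $A_n/\sqrt{D_n}\to\infty$, for all large $n$,*

$$P(\widehat u_1\text{ is defined and }|\widehat u_1-u_1|>\nu_n)\ge\exp(-C\sqrt{D_n}).$$

*Hence conclusion (i) of Theorem 2 fails, for every $c_1,c_2>0$, whenever (S1.1) fails.*

For instance, $q=4$, $d=3$, $L\asymp n^{1/20}$ and $\kappa=3/40$ meet the rate requirements of XLF. Their bound then has exponent of order $n^{0.6}$, while the probability is at least $\exp(-Cn^{0.45})$. The gap in their argument is the third inequality of their Lemma 5. It applies Bernstein's inequality to $X_j^2$, whose $r$th moment can grow like $(2r)!$. We do not claim that (S1.1) is necessary for conclusion (ii) alone.

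The closest earlier proof is that of XLF, which builds on Liu, Li and Wu (2014) and Fan, Ma and Dai (2014). It uses eight lemmas to estimate spline coefficients and to carry tail bounds through products, quotients and square roots. Here we condition on the $T_i$ and work with the weights of the fitted values. The estimated quantile and the large covariate values are treated together, as one perturbation of bounded data that is small on average. The comparison of $\widehat u_j$ with $n^{-1}\sum_i\rho_j^2(T_i)$ is retained from XLF and Liu, Li and Wu (2014).

## Appendix: proofs

Fix $j$ and drop it from the notation. Constants $c,C>0$ may change from line to line and do not depend on $n$ or $j$. We write $|\cdot|$ for the maximum norm on $\mathbb R^4$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Put

$$\widehat{\mathbf Z}_i=(\widehat\xi_iX_i,\widehat\xi_i,X_i^2,X_i),\qquad \mathbf G=\frac1n\sum_{i}\mathbf B(T_i)\mathbf B(T_i)',\qquad H_{ik}=\frac1n\mathbf B(T_i)'\mathbf G^{-1}\mathbf B(T_k).$$

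Then $\widehat{\mathbf m}(T_i)=\sum_kH_{ik}\widehat{\mathbf Z}_k$. The matrix $(H_{ik})$ is symmetric and idempotent, and $\sum_kH_{ik}\psi(T_k)=\psi(T_i)$ for every spline $\psi$.

We use the inequality of Hoeffding (1963): if independent variables $V_i$ lie in intervals of lengths $\ell_i$, then

$$P\Big\{\Big|\sum_i(V_i-\mathbb EV_i)\Big|\ge x\Big\}\le2\exp\Big(-2x^2\Big/\sum_i\ell_i^2\Big).$$

### Appendix A: Standard Properties of B-splines

The following facts are classical (de Boor, 2001; Schumaker, 1981), and the proof of XLF rests on the same spline theory.

(a) $B_k\ge0$, $\sum_kB_k=1$, and $B_kB_l=0$ when $|k-l|\ge q$.

(b) Under (C1), the eigenvalues of $\mathbb E\mathbf G$ lie in $[C_3/L,C_4/L]$ for constants $C_3,C_4>0$.

(c) Under (C3), there is a vector $\boldsymbol\psi$ of four splines with $\sup_t|\mathbf m(t)-\boldsymbol\psi(t)|\le CL^{-d}$.

### Appendix B: Two Technical Lemmas

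**Lemma 1.** *Assume (C1). Outside an event determined by $T_1,\dots,T_n$, of probability at most $CL\exp(-cn/L^2)$, the matrix $\mathbf G$ is invertible and*

$$\max_{i,k}|H_{ik}|\le CL/n,\qquad \max_i\sum_k|H_{ik}|\le C.$$

**Proof of Lemma 1** Each row of $\mathbf G-\mathbb E\mathbf G$ has at most $2q$ nonzero entries. By Hoeffding's inequality, all of them are at most $C_3/(4qL)$ in absolute value, outside an event of the stated probability. Then $\|\mathbf G-\mathbb E\mathbf G\|\le C_3/(2L)$, so the eigenvalues of $\mathbf G$ lie in $[C_3/(2L),\lambda]$, where $\lambda=2C_4/L$.

Thus $\mathbf N=\mathbf I-\mathbf G/\lambda$ has norm at most $\theta=1-C_3/(4C_4)<1$. Since $\mathbf N$ is banded, each row of $\mathbf N^r$ has at most $2qr+1$ nonzero entries, each bounded by $\theta^r$. Therefore

$$\|\mathbf G^{-1}\|_\infty=\lambda^{-1}\Big\|\sum_{r\ge0}\mathbf N^r\Big\|_\infty\le\lambda^{-1}\sum_{r\ge0}(2qr+1)\theta^r\le CL.$$

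As $\mathbf B(t)$ is a probability vector, the first bound follows. For the second, $n^{-1}\sum_kB_l(T_k)$ is the $l$th row sum of $\mathbf G$, which is at most $2q\lambda$. Hence $\sum_k|H_{ik}|\le2q\lambda\|\mathbf G^{-1}\|_\infty\le C$. □

The band matrix argument goes back to Demko (1977) and Demko, Moss and Smith (1984). For such bounds in spline regression, see Zhou, Shen and Wolfe (1998) and Huang (2003).

Next define bounded data, using the true quantile, by

$$X_i^\circ=X_iI(X_i^2\le L),\qquad \mathbf Z_i^\circ=\big(\xi_iX_i^\circ,\ \xi_i,\ (X_i^\circ)^2,\ X_i^\circ\big).$$

Put $W_i=X_i^2I(X_i^2>L)$ and $b=1/(2K_2)$. Since $W_i\le L^{-d-1}|X_i|^{2d+4}$, condition (C2) gives

$$\mathbb E\{W_i\exp(b|X_i|^\alpha)\mid T_i\}\le CL^{-d-1}.\tag{B.1}$$

**Lemma 2.** *Assume (C2) and (C4). Let $\delta=\delta_n\in(0,1]$ satisfy $L^{d+1}\delta\to\infty$, and put $\Delta=n^{-1}\sum_i|\widehat{\mathbf Z}_i-\mathbf Z_i^\circ|$. For all large $n$,*

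$$P(\Delta>5\delta)\le4\exp(-2n\delta^2/L)+\exp\{-b(n\delta)^{\alpha/2}/2\}.$$

**Proof of Lemma 2** Comparing coordinates gives $|\widehat{\mathbf Z}_i-\mathbf Z_i^\circ|\le\sqrt L\,|\widehat\xi_i-\xi_i|+W_i$. We bound the averages of these two terms by $4\delta$ and $\delta$.

Let $\eta=\delta/\sqrt L$, which tends to zero, and use (C4) to choose $y_\pm$ with $F(y_\pm)=\tau\pm\eta$. Except with probability $4\exp(-2n\eta^2)$, both $|F_n(y_\pm)-F(y_\pm)|<\eta$. Then $Q$ and $\widehat Q$ both lie in $(y_-,y_+]$, so

$$\frac1n\sum_i|\widehat\xi_i-\xi_i|\le F_n(y_+)-F_n(y_-)\le4\eta.$$

For the second term, put $\sigma=n\delta$, $V_i=\min(W_i,\sigma)$ and $\lambda=b\sigma^{\alpha/2-1}$. Then $\lambda V_i\le bV_i^{\alpha/2}\le b|X_i|^\alpha$. The inequality $e^x\le1+xe^x$ and (B.1) give

$$\mathbb Ee^{\lambda V_i}\le1+C\lambda L^{-d-1}\le e^{\lambda\delta/2}$$

for large $n$. By Markov's inequality, $P(\sum_iW_i\ge\sigma)=P(\sum_iV_i\ge\sigma)\le e^{-\lambda\sigma/2}$. □

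Shao and Zhang (2014) also control the fraction of indicators changed by estimating a quantile. The truncated exponential moment is a classical device; see Nagaev (1979).

### Appendix C: Proofs of Theorems 1-3

**Proof of Theorem 1:** Fix $a\in(0,1)$, to be chosen in Step 2, and put $\delta=a\min(\epsilon,1/L)$. In this proof $C$ does not depend on $a$.

*Step 1. Bound the errors of the fitted moments.* Work on the event of Lemma 1. With $\mathbf m_k^\circ=\mathbb E(\mathbf Z_k^\circ\mid T_k)$, write

$$\widehat{\mathbf m}(T_i)-\mathbf m(T_i)=\Big\{\sum_kH_{ik}\mathbf m_k^\circ-\mathbf m(T_i)\Big\}+\sum_kH_{ik}(\mathbf Z_k^\circ-\mathbf m_k^\circ)+\sum_kH_{ik}(\widehat{\mathbf Z}_k-\mathbf Z_k^\circ).$$

We have $|\mathbf m_k^\circ-\mathbf m(T_k)|\le\mathbb E(W_k\mid T_k)$. By (B.1) and (c), both $\mathbf m_k^\circ$ and $\mathbf m(T_k)$ are within $CL^{-d}$ of $\boldsymbol\psi(T_k)$. The weights reproduce $\boldsymbol\psi$ and have bounded absolute row sums, so the first term has norm at most $CL^{-d}\le a\epsilon$ for large $n$.

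For the second term, $|\mathbf Z_k^\circ|\le L$ and $\sum_kH_{ik}^2=H_{ii}\le CL/n$. Apply Hoeffding's inequality given $T_1,\dots,T_n$. The term has norm at most $a\epsilon$ for every $i$, except with probability $8n\exp(-ca^2n\epsilon^2/L^3)$.

By Lemma 1 and symmetry of the weights, the norm of the third term has maximum at most $CL\Delta$ and average at most $C\Delta$ over $i$. Lemma 2 applies because $\delta\ge a\epsilon/L$. When $\Delta\le5\delta$, we obtain

$$\max_i|\widehat{\mathbf m}(T_i)-\mathbf m(T_i)|\le Ca,\qquad \frac1n\sum_i|\widehat{\mathbf m}(T_i)-\mathbf m(T_i)|\le Ca\epsilon.\tag{C.1}$$

Since $n\delta^2/L\ge a^2n\epsilon^2/L^3$, the total failure probability has the form stated in the theorem.

*Step 2. Pass to the utility.* By (C2) and (C5), all the $\mathbf m(t)$ lie in one compact subset of the open set $\{z_2(1-z_2)>0,\ z_3>z_4^2\}$, on which $g$ is smooth. A fixed neighbourhood of that compact set lies in the open set, and the gradient of $g$ is bounded on it.

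For small $a$, the first bound in (C.1) keeps each segment from $\mathbf m(T_i)$ to $\widehat{\mathbf m}(T_i)$ in this neighbourhood. So $\widehat u$ is defined, and the second bound gives

$$\Big|\widehat u-\frac1n\sum_i\rho^2(T_i)\Big|\le Ca\epsilon\le\epsilon/2$$

once $a$ is small enough. Finally, $|n^{-1}\sum_i\rho^2(T_i)-u|<\epsilon/2$ except with probability $2\exp(-n\epsilon^2/2)$, by Hoeffding's inequality. □

**Proof of Theorem 2:** Condition (C7) forces $L\to\infty$, so Theorem 1 applies with $\epsilon=\min(\nu_n,1)$. Here $n\epsilon^2/L^3\ge A_n$ and $n\min(\epsilon,1/L)=D_n$. Thus

$$\max_jP(|\widehat u_j-u_j|\ge\nu_n)\le Cn\exp(-cA_n)+\exp(-cD_n^{\alpha/2}).$$

For suitable $c_1,c_2$, the first term is $O(R_n)$, and under (S1.1) so is the second. Summing over $j\le p$ proves (i). Under (C6), an active $j$ is selected whenever $|\widehat u_j-u_j|<\nu_n$, so summing over $\mathcal M_*$ proves (ii). □

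This completes the proof of sure screening. The remaining argument only shows that the correction is necessary. It follows the familiar principle that one large observation can cause a large deviation (Nagaev, 1979).

**Proof of Theorem 3:** Work along the subsequence. Since $A_n\le D_n$, both tend to infinity. Hence, eventually,

$$L\le n^{1/3},\qquad \nu_n\ge n^{-1/2},\qquad n/L^3\ge A_n\ge\sqrt{D_n}\ge n^{1/4}.$$

As $R_n\le2n^3\exp(-cA_n)$, the last assertion follows from the lower bound. Also, (C.1) with $\epsilon=1$ and arbitrary fixed $a$ shows that $\max_i|\widehat{\mathbf m}(T_i)-\mathbf m_*|\to0$ in probability.

*Step 1. Find a negative weight.* Put $h(s,t)=n^{-1}\mathbf B(s)'\mathbf G^{-1}\mathbf B(t)$. For $q\ge2$, each B-spline is $CL$-Lipschitz, and (a) gives $\mathbf B(t)'\mathbf B(t)\ge1/q$. On the event in the proof of Lemma 1, it follows that $h(t,t)\ge cL/n$ and that $h$ is $CL^2/n$-Lipschitz in each argument.

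Let $t_1<t_2<\cdots$ be the interior knots. For a small fixed $\gamma>0$, we then have $h\ge cL/n$ on $J_-\times J_+$, where

$$J_-=[t_1-2\gamma/L,\ t_1-\gamma/L],\qquad J_+=[t_1+\gamma/L,\ t_1+2\gamma/L].$$

Moreover, $B_1(t)=(1-t/t_1)^{q-1}\ge c$ on $J_-$, and $B_{q+1}(t)=\prod_{l=2}^q\{(t-t_1)/(t_l-t_1)\}\ge c$ on $J_+$. With probability tending to one, each of $J_\pm$ contains at least $cn/L$ design points, and $[0,t_{q+1}]$ contains at most $Cn/L$. Spline reproduction and (a) give

$$\sum_{i,k}B_1(T_i)H_{ik}B_{q+1}(T_k)=\sum_iB_1(T_i)B_{q+1}(T_i)=0.$$

The pairs in $J_-\times J_+$ contribute at least $cn/L$, and at most $C(n/L)^2$ terms are nonzero. Hence $\min_{i,k}H_{ik}\le-cL/n$.

*Step 2. Vary one covariate value.* Choose a column $k$ containing the smallest weight, by a rule that depends only on the $T_i$ (take $k=1$ if $\mathbf G$ is singular). On $\{S_k=-1\}$ we have $Y_k=e_k$, so changing $X_k$ changes no response. Write $\widehat{\mathbf m}_i(x)$ and $\widehat u(x)$ for the fit at $T_i$ and the utility when $X_k=x$. Then

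$$\widehat{\mathbf m}_i(x)=\widehat{\mathbf m}_i(0)+H_{ik}(\widehat\xi_kx,\ 0,\ x^2,\ x).\tag{C.2}$$

Fix a small $r>0$. Let $\mathcal E$ be the event that $S_k=-1$, the conclusions of Lemma 1 and Step 1 hold, and $\max_i|\widehat{\mathbf m}_i(0)-\mathbf m_*|\le r$. Since $L(1+X_k^2)/n\to0$ in probability, $P(\mathcal E)\to1/2$.

Condition on all the $T_i,S_i,e_i$ and on the $X_i$ with $i\ne k$. These determine $\mathcal E$, while $X_k$ still has density $\frac12\exp(-|x|)$. It therefore suffices to show that, on $\mathcal E$, the utility is defined and $|\widehat u(x)-u|>\nu_n$ on a subset of $[0,C\sqrt{D_n}]$ of measure at least $n^{-3}$.

*Step 3. Treat the case $L\nu_n\le ru/32$.* Here $D_n=n\nu_n$. For $0\le x\le\sqrt{rn/L}$ and large $n$, (C.2) gives $|\widehat{\mathbf m}_i(x)-\mathbf m_*|\le Cr$, so the utility is defined. We have $\partial_3g(\mathbf m_*)=-u/2$, $\sum_iH_{ik}=1$ and $\sum_i|H_{ik}|\le C$. Differentiating therefore gives

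$$n\widehat u'(x)=-ux+O(rx+1),$$

with an implied constant independent of $r$.

Put $w=\sqrt{8D_n/u}$, so that $2w\le\sqrt{rn/L}$. For small $r$ and large $n$, $\widehat u'\le-uw/(2n)$ on $[w,2w]$. The part of this interval where $|\widehat u(x)-u|\le\nu_n$ has length at most $4n\nu_n/(uw)=w/2$. The rest of the interval is the required set.

*Step 4. Treat the case $L\nu_n>ru/32$.* Here $D_n\asymp n/L$. Let $v_i(x)$ be the fitted variance $z_3-z_4^2$ at $\mathbf z=\widehat{\mathbf m}_i(x)$. Every $v_i(0)$ is at least $1$, while the negative weight gives $v_i(x)\le3-cLx^2/n$ for some $i$. So $\min_iv_i$ has a first positive zero $x_*\le C\sqrt{n/L}$.

On $[0,x_*]$, (C.2) gives $|v_i'|\le C\sqrt{L/n}\le1$, so $x_*\ge1$. On the same interval, the first, second and fourth coordinates move by $o(1)$, so every numerator of $g$ is at least $\beta^2/4$ when $r$ is small.

For $x\in[x_*-n^{-3},x_*)$, all fitted variances are positive and some $v_i(x)$ is at most $n^{-3}$. Since $z_2(1-z_2)\le1/4$ and $\nu_n\le C_0n$, we get $\widehat u(x)\ge\beta^2n^2>u+\nu_n$ for large $n$. □
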